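# EXACT ADMISSIBILITY CONDITIONS FOR ONE-SIDED SINGLE-STEP MULTIPLE COMPARISON PROCEDURES

Claude

*Autonomous unpublished manuscript*

We consider $k$ one-sided tests on the mean of a nonsingular normal vector. Each false rejection costs 1, each false acceptance costs $b$, and the costs are added. Cohen and Sackrowitz [*Ann. Statist.* **33** (2005) 126–144] proved that the single-step procedure is admissible when the covariance matrix is known and intraclass with correlation at least $-1/b$. We remove the intraclass assumption, find the exact condition, and treat estimated variances as well.

(i) For any known covariance matrix, the procedure is admissible for the nulls $\mu_i\le0$. For the nulls $\mu_i=0$, with all means nonnegative, it is admissible if and only if every correlation is at least $-1/b$. When the costs vary with $i$, the exact condition is a bound on products around cycles of endpoints.

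(ii) If the covariance is known up to a scalar, the studentized procedure with a common positive critical value (Dunnett's procedure) is admissible for the nulls $\mu_i\le0$. For the nulls $\mu_i=0$, with nonnegative means and $k\ge2$, it is inadmissible. Both statements hold for every correlation matrix, every common $b$ and every number of degrees of freedom.

(iii) If the covariance is completely unknown, the separate one-sided $t$-tests are jointly admissible for both kinds of null.

*AMS subject classifications.* 62C15, 62J15, 62F03.

*Key words and phrases.* Admissibility, single-step procedure, Dunnett's procedure, additive loss, finite action problem, tree order.

**1. Introduction.** The simplest way to test many endpoints is to compare each statistic with a fixed critical value. The Bonferroni method and the method of Dunnett (1955) are of this single-step type. Each component test is admissible by itself. When errors are added over endpoints, as in Lehmann (1957), a competitor may lose on one endpoint and recover the loss on another. Admissibility of the whole procedure is therefore a separate question.

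Cohen and Sackrowitz (CS) (2005a, Theorem 4.1) gave a sufficient condition. If the covariance matrix is known and intraclass with correlation $\rho$, and a false acceptance costs $b$ times as much as a false rejection, then single-step is admissible provided $\rho\ge-1/b$. Their condition is the same for point and composite nulls. Their theorem does not cover $\rho<-1/b$, other covariance matrices, unequal costs or unknown variances.

Later work has mostly concerned stepwise procedures and vector risks. CS (2005b, 2007, 2008) proved inadmissibility of common stepwise methods. Cohen, Sackrowitz and Xu (2009) introduced a residual-based method whose component tests are admissible. Ghosh and Chakrabarti (2026) extended that property to a large class of methods under any known covariance, and they stress that it does not give admissibility for the summed loss. Gupta and Miescke (1984) studied multiple $t$-tests against a control from the minimax point of view. To our knowledge, the theorem of CS (2005a) has remained the strongest admissibility result for correlated one-sided single-step tests under the summed loss.

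We obtain the following results. All covariance matrices are positive definite, and the point null problem restricts all means to be nonnegative.

RESULT 1.1. Let the covariance be known. For composite nulls, single-step is admissible for all costs. For point nulls and a common cost ratio $b$, it is admissible if and only if all correlations are at least $-1/b$. Theorem 4.2 gives the necessary and sufficient condition for arbitrary costs.

RESULT 1.2. Let the covariance be known up to a scalar. Take a common positive critical value and a common cost ratio. The studentized single-step procedure is admissible for composite nulls. It is inadmissible for point nulls when $k\ge2$.

RESULT 1.3. Let the covariance be completely unknown. The separate $t$-tests are jointly admissible for either kind of null, for all costs and critical values.

Thus the bound of CS (2005a) is sharp for point nulls and unnecessary for composite nulls. Also, their admissibility result for the tree order model, in which no treatment is worse than the control, fails once the variance is estimated.

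Section 2 contains the models and notation, and Section 3 defines the procedures. Section 4 treats known covariance and Section 5 estimated covariance. The proofs are collected in the Appendix.

## 2. Models and preliminaries.

2.1. *Models.* Let $\mathbf Z\sim N_k(\boldsymbol\mu,\Sigma)$. The point null problem is

$$(2.1)\qquad H_i:\mu_i=0\quad\text{vs}\quad K_i:\mu_i>0,\qquad \boldsymbol\mu\in[0,\infty)^k,$$

and the composite null problem is

$$(2.2)\qquad H_i:\mu_i\le0\quad\text{vs}\quad K_i:\mu_i>0,\qquad \boldsymbol\mu\in\mathbb R^k.$$

Let $R=(\rho_{ij})$ be a known positive definite correlation matrix and let $n\ge1$. We consider three models. In the first two, known scale factors have been divided out.

(I) $\Sigma=R$.

(II) $\Sigma=\sigma^2R$ with $\sigma>0$ unknown. We also observe $S\sim\sigma^2\chi^2_n$, independent of $\mathbf Z$.

(III) $\Sigma$ is an unknown positive definite matrix. We also observe independent $N_k(\mathbf 0,\Sigma)$ vectors $\mathbf X_1,\dots,\mathbf X_n$, independent of $\mathbf Z$. Put $S_i=\sum_lX_{li}^2$.

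Model (II) arises when treatments are compared with a control. Model (III) is the canonical form of a multivariate normal sample.

2.2. *Preliminaries.* Let $a_i=1$ if $H_i$ is rejected and $a_i=0$ otherwise. Let $v_i$ be the indicator of $\mu_i>0$. For positive constants $w_i,b_i$, the loss is

$$(2.3)\qquad \sum_{i=1}^k w_i\{a_i(1-v_i)+b_i(1-a_i)v_i\}.$$

CS (2005a) take $w_i=1$ and $b_i=b$. The risk of a possibly randomized procedure depends only on its test functions $\boldsymbol\psi=(\psi_1,\dots,\psi_k)'$. A procedure is admissible if no other has risk everywhere as small and somewhere smaller.

Fix a nonrandomized procedure $\boldsymbol\psi^0$. A *perturbation* is a vector $\mathbf W$ of bounded statistics with $W_j\ge0$ where $\psi^0_j=0$ and $W_j\le0$ where $\psi_j^0=1$. Its *gain* is the function of the parameters

$$(2.4)\qquad G=\sum_{j=1}^k d_j(\boldsymbol\mu)\,EW_j,\qquad d_j(\boldsymbol\mu)=\begin{cases}b_j,&\mu_j>0,\\-1,&\mu_j\le0.\end{cases}$$

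Any competitor $\boldsymbol\psi$ gives a perturbation $W_j=w_j(\psi_j-\psi_j^0)$, and $G$ is then the risk of $\boldsymbol\psi^0$ minus the risk of $\boldsymbol\psi$. Conversely, any perturbation gives test functions $\psi^0_j+\varepsilon W_j/w_j$ for small $\varepsilon>0$. Hence $\boldsymbol\psi^0$ is inadmissible exactly when some perturbation has $G\ge0$ everywhere and $G>0$ somewhere. In particular, the $w_i$ do not affect admissibility.

**3. Single-step procedures.** Let $c_1,\dots,c_k$ be real constants. The procedures for models (I), (II) and (III), respectively, are as follows.

PROCEDURE 3.1. The rejection region for $H_i$ is $\{Z_i>c_i\}$.

PROCEDURE 3.2. The rejection region for $H_i$ is $\{Z_i>c_i\sqrt S\}$.

PROCEDURE 3.3. The rejection region for $H_i$ is $\{Z_i>c_i\sqrt{S_i}\}$.

At any familywise level below $1/2$, Dunnett's one-sided procedure is Procedure 3.2 with a common $c_i=c>0$.

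**4. Properties of single-step with known covariance.** In this section the model is (I), the loss is (2.3) and the $c_i$ are arbitrary.

THEOREM 4.1. *For problem* (2.2), *Procedure* 3.1 *is admissible.*

For $i\ne j$ define

$$(4.1)\qquad m_{ij}=\max(\rho_{ij},\,-b_j\rho_{ij}).$$

THEOREM 4.2. *For problem* (2.1), *Procedure* 3.1 *is admissible if and only if*

$$(4.2)\qquad m_{i_1i_2}m_{i_2i_3}\cdots m_{i_ri_1}\le1$$

*for every $r\ge2$ and all distinct indices $i_1,\dots,i_r$.*

Both theorems are proved in Appendix A.1.

Suppose the $b_i$ have a common value $b$. If all $\rho_{ij}\ge-1/b$, then all $m_{ij}\le1$. If some $\rho_{ij}<-1/b$, then $m_{ij}m_{ji}>1$. This gives:

COROLLARY 4.3. *For problem* (2.1) *with all $b_i=b$, Procedure* 3.1 *is admissible if and only if $\rho_{ij}\ge-1/b$ for all $i\ne j$.*

REMARK 4.4. With unequal costs it is not enough to check pairs. Take $\rho_{12}=\rho_{13}=0.6$, $\rho_{23}=-0.1$ and $(b_1,b_2,b_3)=(1,1,50)$. The products for the three pairs are $0.36$, $0.36$ and $0.5$, but $m_{12}m_{23}m_{31}=1.8$. The procedure is admissible for any two of the endpoints and inadmissible for all three.

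**5. Properties of single-step with estimated covariance.** The loss is again (2.3), and $R$ and $n\ge1$ are arbitrary.

THEOREM 5.1. *For model* (II) *and problem* (2.1), *Procedure* 3.2 *is inadmissible whenever at least two of the $c_i$ are positive.*

THEOREM 5.2. *For model* (II) *and problem* (2.2), *suppose all $c_i=c>0$ and all $b_i=b$. Then Procedure* 3.2 *is admissible.*

THEOREM 5.3. *For model* (III), *Procedure* 3.3 *is admissible for both* (2.1) *and* (2.2).

These theorems are proved in Appendix A.2.

REMARK 5.4. A linear model may supply further independent $N(\xi_l,\sigma^2)$ observations with unrestricted nuisance means. An example is the scaled grand mean in a one-way layout. Theorems 5.1 and 5.2 remain true when competitors may use these observations. For Theorem 5.1 this is immediate. For Theorem 5.2 it is shown at the end of the proof.

REMARK 5.5. We have not settled the setting of Theorem 5.2 with unequal $c_i$ or $b_i$. Our inadmissibility results concern the loss (2.3) only. We make no claim about the size of the improvements or about the familywise error rate of the improved procedures.

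# APPENDIX

**A.1. Proofs of Theorems 4.1 and 4.2.** The idea of matching risks at the origin and then differentiating is due to CS (2005a), and the first assertion below is essentially their Theorem A.1. They use one fixed combination of derivatives. We use all the inequalities available along the coordinate axes.

Let $\mathbf e_i$ be the $i$th unit vector.

LEMMA A.1. *In any of the models, fix $\Sigma$ and suppose a perturbation has $G\ge0$ for all $\boldsymbol\mu$ in the parameter space. Then $E_{\mathbf 0}W_j=0$ for all $j$. Put $D_{ji}=E_{\mathbf 0}\{W_j(\Sigma^{-1}\mathbf Z)_i\}$. For each $i$ and all $x_j\in[-1,b_j]$,*

$$(\mathrm A.1)\qquad b_iD_{ii}+\sum_{j\ne i}x_jD_{ji}\ge0.$$

*In problem* (2.2) *we also have, for all $y_j\in[-1,b_j]$,*

$$(\mathrm A.2)\qquad D_{ii}-\sum_{j\ne i}y_jD_{ji}\ge0.$$

PROOF. The function $g_j(\boldsymbol\mu)=E_{\boldsymbol\mu}W_j$ is smooth, and $\partial g_j/\partial\mu_i=D_{ji}$ at $\mathbf 0$. Approach $\mathbf 0$ through points whose positive coordinates are exactly those $j$ with $g_j(\mathbf 0)<0$. Every term of (2.4) has a nonpositive limit, and this limit is negative unless $g_j(\mathbf 0)=0$. So all $g_j(\mathbf 0)=0$.

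For $t>0$, the point $t\mathbf e_i$ can be approached with any chosen subset of the other coordinates positive. Hence

$$b_ig_i(t\mathbf e_i)+\sum_{j\ne i}x_jg_j(t\mathbf e_i)\ge0$$

for all $x_j\in\{-1,b_j\}$, and by convexity for all $x_j\in[-1,b_j]$. Divide by $t$ and let $t\downarrow0$ to get (A.1). The same argument at $-t\mathbf e_i$ gives (A.2). □

In model (I), for a perturbation as in the lemma,

$$(\mathrm A.3)\qquad \sum_i\rho_{ij}D_{ji}=E_{\mathbf 0}W_jZ_j=-E_{\mathbf 0}|W_j(Z_j-c_j)|=:-\Delta_j.$$

Here $\Delta_j\ge0$, with equality only if $W_j=0$ a.e.

PROOF OF THEOREM 4.1. Suppose $G\ge0$. Since $|\rho_{ij}|\le1$, we can choose $x_j,y_j\in[-1,b_j]$ with $x_j-y_j=(1+b_j)\rho_{ij}$. Adding (A.1) and (A.2) gives $\sum_j(1+b_j)\rho_{ij}D_{ji}\ge0$. Sum over $i$ and use (A.3) to get $\sum_j(1+b_j)\Delta_j\le0$. Thus $\mathbf W=\mathbf 0$ a.e. □

PROOF OF THEOREM 4.2. *Sufficiency.* Let $u_i$ be the supremum of the products $m_{ii_1}m_{i_1i_2}\cdots m_{i_{r-1}i_r}$ over walks starting at $i$. The empty walk has product 1. By (4.2), deleting a cycle from a walk cannot reduce its product. So $1\le u_i<\infty$, and by definition $m_{ij}u_j\le u_i$.

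By (4.1), this inequality says that $x_j=b_j\rho_{ij}u_j/u_i$ lies in $[-1,b_j]$. If $G\ge0$, then (A.1) gives $\sum_jb_ju_j\rho_{ij}D_{ji}\ge0$. Summing over $i$ yields $\sum_jb_ju_j\Delta_j\le0$, so $\mathbf W=\mathbf 0$ a.e.

*Necessity.* Take a cycle violating (4.2), and let $M>1$ be the geometric mean of its factors. Choose $\lambda\in(0,1)$ with $\lambda^2M>1$. Put $\varphi(t)=1-e^{-t}$. Choose $t_0>0$ so that $\varphi(t)\ge\lambda t$ on $[0,t_0]$, and let $\delta=(\lambda^{-1}-1)\varphi(t_0)$.

For $j$ on the cycle, let $i$ be its predecessor. Then $\rho_{ij}\ne0$. Define

$$\begin{aligned}
\mathbf h_j&=\lambda\rho_{ij}\mathbf e_j-\mathbf e_i,& L_j(\boldsymbol\mu)&=1-e^{\boldsymbol\mu'\mathbf h_j},&&\text{if }\rho_{ij}<0,\\
\mathbf h_j&=(\lambda\rho_{ij}\mathbf e_j-\mathbf e_i)/\delta,& L_j(\boldsymbol\mu)&=(\delta/b_j)(e^{\boldsymbol\mu'\mathbf h_j}-1),&&\text{if }\rho_{ij}>0.
\end{aligned}$$

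We claim that, for $\boldsymbol\mu\ge\mathbf 0$,

$$(\mathrm A.4)\qquad d_j(\boldsymbol\mu)L_j(\boldsymbol\mu)\ge\lambda m_{ij}\varphi(\mu_j)-\lambda^{-1}\varphi(\mu_i).$$

Put $x=\lambda|\rho_{ij}|\mu_j$. By concavity, $\varphi(x)\ge\lambda|\rho_{ij}|\varphi(\mu_j)$.

If $\rho_{ij}<0$, then $L_j=\varphi(\mu_i+x)$. The left side of (A.4) equals $-\varphi(\mu_i)$ when $\mu_j=0$, and it is at least $b_j\varphi(x)$ when $\mu_j>0$. So (A.4) holds.

Let $\rho_{ij}>0$. When $\mu_j=0$, the left side is nonnegative. When $\mu_j>0$, it equals

$$\delta(e^{(x-\mu_i)/\delta}-1)\ge\max(x-\mu_i,-\delta).$$

It suffices to show that this maximum is at least $\varphi(x)-\lambda^{-1}\varphi(\mu_i)$. If $x\ge\mu_i$, use $x-\mu_i\ge\varphi(x)-\varphi(\mu_i)$. If $\mu_i\le t_0$, use $x\ge\varphi(x)$ and $\mu_i\le\lambda^{-1}\varphi(\mu_i)$. In the remaining case,

$$\varphi(x)-\lambda^{-1}\varphi(\mu_i)\le-(\lambda^{-1}-1)\varphi(\mu_i)\le-\delta.$$

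This proves (A.4).

Choose $q_j>0$ so that $q_l=m_{ij}q_j/M$ whenever $i,j,l$ are consecutive on the cycle. The definition of $M$ makes these equations consistent. In the sum of the inequalities (A.4) with weights $q_j$, the coefficient of $\varphi(\mu_j)$ is $q_l(\lambda M-\lambda^{-1})>0$. Therefore

$$(\mathrm A.5)\qquad \sum_jq_jd_j(\boldsymbol\mu)L_j(\boldsymbol\mu)\ge0,$$

with strict inequality when some mean on the cycle is positive.

It remains to realize (A.5) as a gain. The number $(R\mathbf h_j)_j$ is nonzero and has sign opposite to $\rho_{ij}$. Let $B$ be a small ball whose center has coordinates $c_j-(R\mathbf h_j)_j/2$ for $j$ on the cycle. If $\rho_{ij}<0$, then $H_j$ is accepted on $B$ and rejected on $B+R\mathbf h_j$. If $\rho_{ij}>0$, the reverse holds.

Let $f_{\mathbf 0}$ be the $N_k(\mathbf 0,R)$ density and put $U_{\mathbf h}=1_{B+R\mathbf h}/f_{\mathbf 0}$. This statistic is bounded, and a translation of the integral gives

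$$E_{\boldsymbol\mu}U_{\mathbf h}=e^{\boldsymbol\mu'\mathbf h}E_{\boldsymbol\mu}U_{\mathbf 0}.$$

Set $W_j=q_j(U_{\mathbf 0}-U_{\mathbf h_j})$ if $\rho_{ij}<0$, and $W_j=q_j(\delta/b_j)(U_{\mathbf h_j}-U_{\mathbf 0})$ if $\rho_{ij}>0$. Set $W_j=0$ off the cycle. This is a perturbation, and its gain is the left side of (A.5) times $E_{\boldsymbol\mu}U_{\mathbf 0}>0$. □

**A.2. Proofs of Theorems 5.1, 5.2 and 5.3.** In model (II) write $Q(\mathbf z)=\mathbf z'R^{-1}\mathbf z$ and $T=S+Q(\mathbf Z)$. The density of $(\mathbf Z,S)$ is

$$(\mathrm A.6)\qquad f_{\boldsymbol\mu,\sigma}(\mathbf z,s)=\text{const}\cdot\sigma^{-n-k}s^{n/2-1}\exp[-\{s+Q(\mathbf z-\boldsymbol\mu)\}/(2\sigma^2)].$$

The letter $K$ denotes a finite positive constant that may change from line to line.

PROOF OF THEOREM 5.1. We change only two tests with positive $c_i$, using only their two coordinates and $S$. So we may assume $k=2$. Write $\rho=\rho_{12}$.

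As in Matthes and Truax (1967), we work conditionally. Given $T$, each test has half of an ellipse as its boundary. The improvement comes from analytic continuation to the other half.

*Step 1: reduction to exponential sums.* Put $\mathbf Y=R^{-1}\mathbf Z/\sqrt T$. By (A.6), its density given $T$ is proportional to

$$(1-\mathbf y'R\mathbf y)^{n/2-1}e^{\boldsymbol\theta'\mathbf y}\quad\text{on }\{\mathbf y'R\mathbf y<1\},\qquad \boldsymbol\theta=\sqrt T\boldsymbol\mu/\sigma^2.$$

Note that $d_j(\boldsymbol\theta)=d_j(\boldsymbol\mu)$. Within this support, let $\mathcal R_j$ and $\mathcal A_j$ be the open sets where $(R\mathbf y)_j-c_j(1-\mathbf y'R\mathbf y)^{1/2}$ is positive and negative, respectively. The procedure rejects $H_j$ on $\mathcal R_j$ and accepts it on $\mathcal A_j$.

Call a finite sum $L_j(\boldsymbol\theta)=\sum_l\alpha_le^{\boldsymbol\theta'\mathbf y_l}$ *$j$-feasible* if $\mathbf y_l\in\mathcal A_j$ when $\alpha_l>0$ and $\mathbf y_l\in\mathcal R_j$ when $\alpha_l<0$. For $L=(L_1,L_2)$ put

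$$\mathcal G L(\boldsymbol\theta)=d_1(\boldsymbol\theta)L_1(\boldsymbol\theta)+d_2(\boldsymbol\theta)L_2(\boldsymbol\theta).$$

It suffices to find a feasible pair with $\mathcal GL(\mathbf 0)=0$ and $\mathcal GL>0$ on the rest of $[0,\infty)^2$. Indeed, for a small common radius $r$, the statistics

$$W_j=(1-\mathbf Y'R\mathbf Y)^{1-n/2}\sum_l\alpha_l1\{|\mathbf Y-\mathbf y_l|<r\}$$

form a perturbation. Its conditional gain given $T$ is a positive multiple of $\mathcal GL(\boldsymbol\theta)$.

*Step 2: a norm.* Let $\mathbf o_1=(\rho,-1)'/\sqrt{1-\rho^2}$, $\mathbf o_2=(-1,\rho)'/\sqrt{1-\rho^2}$ and $\kappa_j=c_j/\sqrt{1+c_j^2}$. Define

$$\boldsymbol\gamma_j(t)=\mathbf o_j\cos t+\kappa_j\mathbf e_j\sin t.$$

At $\mathbf y=\boldsymbol\gamma_j(t)$ we have $(R\mathbf y)_j=\kappa_j\sin t$ and $1-\mathbf y'R\mathbf y=(1-\kappa_j^2)\sin^2t$. For $0<t<\pi$ this point therefore lies on the boundary of test $j$. A small increase of $y_j$ moves it into $\mathcal R_j$, and a small decrease moves it into $\mathcal A_j$.

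For small $t>0$, both coordinates of $\boldsymbol\gamma_j(t)$ exceed those of $\mathbf o_j$. Thus we can choose $\mathbf p_j\in\mathcal A_j$, close to $\mathbf o_j$, that exceeds $\mathbf o_j$ in both coordinates. Since $\rho>-1$, we may also require

$$(\mathrm A.7)\qquad (\mathbf p_1)_1>(\mathbf p_2)_1,\qquad(\mathbf p_2)_2>(\mathbf p_1)_2.$$

On $[0,\infty)^2$ put

$$N(\boldsymbol\theta)=\min(|\boldsymbol\theta|,1)(e^{\boldsymbol\theta'\mathbf p_1}+e^{\boldsymbol\theta'\mathbf p_2}).$$

Let $\mathcal B$ be the Banach space of real functions $g$ with $g(\mathbf 0)=0$ and $\|g\|=\sup_{\boldsymbol\theta\ne\mathbf 0}|g|/N<\infty$. Let $\mathcal K_j$ be the closure of the set of $j$-feasible sums in $\mathcal B$. It is a convex cone.

Choose $\varepsilon>0$ so that $\mathbf o_j$ lies in the open convex set

$$\mathcal U_j=\{\mathbf y\in\mathbb C^2:\operatorname{Re}y_l<(\mathbf p_j)_l-\varepsilon,\ l=1,2\}.$$

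For $\mathbf x,\mathbf y\in\mathcal U_j$,

$$(\mathrm A.8)\qquad |e^{\boldsymbol\theta'\mathbf x}-e^{\boldsymbol\theta'\mathbf y}|\le|\mathbf x-\mathbf y|\,|\boldsymbol\theta|e^{\boldsymbol\theta'\mathbf p_j-\varepsilon|\boldsymbol\theta|}\le K|\mathbf x-\mathbf y|N(\boldsymbol\theta).$$

Choose $t_0\in(0,1)$ so that $\boldsymbol\gamma_j(t)\in\mathcal U_j$ for all complex $|t|\le t_0$ and $j=1,2$.

*Step 3: continuation.* Write $g_{j,t}(\boldsymbol\theta)=e^{\boldsymbol\theta'\boldsymbol\gamma_j(t)}$. Let $t,u\in(0,t_0)$. Moving $\boldsymbol\gamma_j(t)$ and $\boldsymbol\gamma_j(u)$ slightly to opposite sides of the boundary and using (A.8) shows that $\pm(g_{j,t}-g_{j,u})\in\mathcal K_j$. Hence $\mathcal K_j$ contains the closed linear span $\mathcal V_j$ of these differences.

By (A.8) and Cauchy's estimates, the $l$th Taylor coefficient of $t\mapsto g_{j,t}-g_{j,0}$ has norm at most $Kt_0^{-l}$. This map is therefore analytic from $(-t_0,t_0)$ into $\mathcal B$. Apply to it a continuous linear functional that vanishes on $\mathcal V_j$. The result is analytic and constant on $(0,t_0)$, so it is constant on $(-t_0,t_0)$. By the Hahn–Banach theorem, $g_{j,t}-g_{j,-t}\in\mathcal V_j$.

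Fix $t\in(0,t_0)$. We have shown that $\mathcal K_j$ contains

$$L^{(1)}_j=g_{j,t}-g_{j,-t}=2\sinh(\kappa_j\theta_j\sin t)\,e^{\boldsymbol\theta'\mathbf o_j\cos t}.$$

It also contains $L_j^{(2)}=e^{\boldsymbol\theta'\mathbf p_j}-g_{j,t}$. To see this, note that $L_j^{(2)}\in\mathcal B$, move $\boldsymbol\gamma_j(t)$ slightly into $\mathcal R_j$, and use (A.8).

*Step 4: a strict gain.* Since $L_j^{(1)}=0$ when $\theta_j=0$,

$$\mathcal GL^{(1)}=b_1L_1^{(1)}+b_2L_2^{(1)}\ge0.$$

Moreover, $\mathcal GL^{(1)}/N$ is bounded away from zero on every bounded set of nonzero $\boldsymbol\theta$.

The ratio $\mathcal GL^{(2)}/N$ is bounded. As $|\boldsymbol\theta|\to\infty$, we have $g_{j,t}/N\to0$. It follows that $\mathcal GL^{(2)}/N\ge\min(b_1,b_2)/2$ for large $|\boldsymbol\theta|$. This is immediate in the open quadrant, and on the two axes it follows from (A.7).

Thus, for a large constant $C$, the ratio $\mathcal G(CL^{(1)}+L^{(2)})/N$ has a positive infimum over $\boldsymbol\theta\neq\mathbf 0$. The same holds for any pair sufficiently close in norm. Since $CL_j^{(1)}+L_j^{(2)}\in\mathcal K_j$, some such pair is feasible. Step 1 completes the proof. □

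For Theorem 5.2 put $p=1/(1+b)$. After scaling the perturbation and the gain, we may assume

$$|W_j|\le1,\qquad G(\boldsymbol\mu,\sigma)=\sum_j(v_j-p)E_{\boldsymbol\mu,\sigma}W_j.$$

Write $|\mathbf W|_1=\sum_j|W_j|$. Until the end of that proof, $E$ and $P$ without subscripts refer to $(\boldsymbol\mu,\sigma)=(\mathbf 0,1)$, under which $T\sim\chi^2_{n+k}$.

The case $p>1/2$ needs two lemmas. Let $\Phi$ be the standard normal distribution function. For real $\nu>0$, let $F_\nu(u)$ be the mean of $\Phi(u\sqrt X)$, where $X\sim\chi^2_\nu$. Then $F_\nu'>0$ and $|uF_\nu'(u)|\le1$. The value $F_\nu(c)$ is continuous in $\nu$, with limits $1/2$ at $0$ and $1$ at $\infty$. For $p>1/2$, fix $\nu$ with $F_\nu(c)=p$, and put

$$V=T^{-\min(\nu,k)/2},\qquad V_\varepsilon=V(S/T+\varepsilon)^{-\nu/2}.$$

Note that $EV^q<\infty$ for some $q>1$. The priors in the next lemma are of the type used by Kiefer and Schwartz (1965).

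LEMMA A.2. *For each $\varepsilon>0$ there is a finite measure $\pi_\varepsilon$ on $\mathbb R^k\times(0,1)$ such that*

$$\int\frac{f_{\boldsymbol\mu,\sigma}}{f_{\mathbf 0,1}}\,d\pi_\varepsilon=V_\varepsilon,\qquad
\int v_j\frac{f_{\boldsymbol\mu,\sigma}}{f_{\mathbf 0,1}}\,d\pi_\varepsilon=V_\varepsilon F_\nu\Big(\frac{Z_j}{\sqrt{S+\varepsilon T}}\Big).$$

PROOF. Put $\boldsymbol\theta=\boldsymbol\mu/\sigma^2$ and $\tau=\sigma^{-2}-1>0$. The likelihood ratio is $\exp(\boldsymbol\theta'R^{-1}\mathbf Z-\tau T/2)$ times a positive function of the parameters, which we absorb into the measure. Integrate this exponential against

$$\tau^{\ell-1}e^{-Q(\boldsymbol\theta)/(2\tau)}\,d\boldsymbol\theta\,d\tau,\qquad \ell=(\nu-k)/2.$$

The integrand is a constant times $\tau^{\nu/2-1}e^{-\tau S/2}$ times the $N_k(\tau\mathbf Z,\tau R)$ density of $\boldsymbol\theta$. Up to a common constant, the integrals without and with $v_j$ are therefore $S^{-\nu/2}$ and $S^{-\nu/2}F_\nu(Z_j/\sqrt S)$.

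If $\ell>0$, replace $\tau^{\ell-1}$ by $Q(\boldsymbol\theta)^\ell\tau^{-\ell-1}$. The substitution $\tau\mapsto Q(\boldsymbol\theta)/(T\tau)$, for fixed $\boldsymbol\theta$, shows that this multiplies both integrals by $T^\ell$.

These identities hold whenever $T>Q(\mathbf Z)$. Pushing the measure forward under $\tau\mapsto(1+\varepsilon)\tau$ replaces $T$ by $(1+\varepsilon)T$, and hence $S=T-Q(\mathbf Z)$ by $S+\varepsilon T$. After multiplication by a constant we obtain the stated formulas. The total mass is $EV_\varepsilon\le\varepsilon^{-\nu/2}EV<\infty$. □

We shall let $\varepsilon\to0$, in the manner of Blyth (1951). For large $\nu$, the region where $S/T$ is small contributes too much for a direct argument. We control it by induction on $k$, using the following quantitative form of admissibility.

LEMMA A.3. *Let $p>1/2$. There are constants $A,K>0$ and $\alpha\in(0,1]$, depending only on $k,R,n,c,p$, with the following property. If $\boldsymbol\zeta\in\mathbb R^k$, $\eta>0$, and a perturbation with all $|W_j|\le1$ satisfies*

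$$(\mathrm A.9)\qquad G(\boldsymbol\mu,\sigma)\ge-\eta e^{A|\boldsymbol\mu-\boldsymbol\zeta|^2}\quad\text{for all }\boldsymbol\mu\in\mathbb R^k,\ 0<\sigma\le1,$$

*then $E_{\boldsymbol\zeta,1}|\mathbf W|_1\le K\eta^\alpha$.*

PROOF. If $k>1$, assume the lemma in dimension $k-1$. The constants $K$, $a>0$ and $\alpha\in(0,1]$ may change from line to line. They never depend on $\mathbf W$, $\boldsymbol\zeta$ or $\eta$. Since $|\mathbf W|_1\le k$, the conclusion of each step is trivial when $\eta\ge1$.

*Step 1: distant centers.* We show that for a sufficiently small $A_1>0$, (A.9) with $A=A_1$ implies

$$(\mathrm A.10)\qquad E_{\boldsymbol\zeta,1}|\mathbf W|_1\le K(\eta+e^{-a|\boldsymbol\zeta|^2})^\alpha.$$

Relabel so that $\zeta_k^2\ge|\boldsymbol\zeta|^2/k$. There are finitely many labelings, so the constants can be chosen for all of them at once.

Let $\operatorname{err}(\boldsymbol\mu,\sigma)$ be the error probability of the $k$th test of Procedure 3.2. An error requires $|Z_k-\mu_k|+c\sqrt S\ge|\mu_k|$. Thus, for small $A_1$ and $\sigma\le1$,

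$$\operatorname{err}(\boldsymbol\mu,\sigma)\le Ke^{-A_1\mu_k^2}\le Ke^{-A_1\zeta_k^2/2}e^{A_1|\boldsymbol\mu-\boldsymbol\zeta|^2}.$$

Where that test is correct, $(v_k-p)W_k\le-(1-p)|W_k|$. Hence

$$(\mathrm A.11)\qquad (v_k-p)E_{\boldsymbol\mu,\sigma}W_k\le-(1-p)E_{\boldsymbol\mu,\sigma}|W_k|+2\operatorname{err}(\boldsymbol\mu,\sigma).$$

The sum $G^-$ of the first $k-1$ terms of $G$ therefore satisfies

$$G^-(\boldsymbol\mu,\sigma)\ge-\eta_1e^{A_1|\boldsymbol\mu-\boldsymbol\zeta|^2},\qquad \eta_1=\eta+Ke^{-A_1\zeta_k^2/2}.$$

For $k>1$ we now remove the last coordinate, by the averaging device of Lehmann and Stein (1948). Let a tilde denote the first $k-1$ coordinates. Write $Z_k=\boldsymbol\beta'\tilde{\mathbf Z}+U$, where $U\sim N(\xi,\sigma^2\omega^2)$ is independent of $(\tilde{\mathbf Z},S)$, $\xi=\mu_k-\boldsymbol\beta'\tilde{\boldsymbol\mu}$ and $0<\omega\le1$. Put $\xi_0=\zeta_k-\boldsymbol\beta'\tilde{\boldsymbol\zeta}$.

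For $j<k$, let $\bar W_j(\tilde{\mathbf Z},S)$ be the average of $W_j$ over $U\sim N(\xi_0,\omega^2)$. The sign constraint on $W_j$ does not involve $U$. So $\bar{\mathbf W}$ is a perturbation in dimension $k-1$, and $|\bar W_j|$ is the average of $|W_j|$.

The gain of $\bar{\mathbf W}$ at $(\tilde{\boldsymbol\mu},\sigma)$ is the average of $G^-$ over $\xi\sim N(\xi_0,(1-\sigma^2)\omega^2)$. Also,

$$|\boldsymbol\mu-\boldsymbol\zeta|^2\le(1+2|\boldsymbol\beta|^2)|\tilde{\boldsymbol\mu}-\tilde{\boldsymbol\zeta}|^2+2(\xi-\xi_0)^2.$$

For small $A_1$, therefore, $\bar{\mathbf W}$ satisfies (A.9) in dimension $k-1$, with center $\tilde{\boldsymbol\zeta}$ and with $2\eta_1$ in place of $\eta$. By induction,

$$\sum_{j<k}E_{\boldsymbol\zeta,1}|W_j|\le K\eta_1^\alpha.$$

For $k=1$ this sum is empty. Finally, (A.9) and (A.11) at $(\boldsymbol\zeta,1)$ give

$$(1-p)E_{\boldsymbol\zeta,1}|W_k|\le\eta_1+\sum_{j<k}E_{\boldsymbol\zeta,1}|W_j|.$$

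Together with $|\mathbf W|_1\le k$, these bounds prove (A.10).

*Step 2: small values of $S/T$.* Put $A_2=\min\{A_1/2,1/(16k)\}$. In this step and the next, assume (A.9) with $\boldsymbol\zeta=\mathbf 0$, $A=A_2$ and $\eta<1$.

For $\mathbf m\in\mathbb R^k$ and $0<r\le1$, the perturbation $\mathbf W(r\mathbf z,r^2s)$ has gain $G(r\boldsymbol\mu,r\sigma)$. It satisfies (A.9) with $A=A_1$, center $\mathbf m/r$, and $\eta e^{2A_2|\mathbf m|^2}$ in place of $\eta$. By Step 1,

$$(\mathrm A.12)\qquad E_{\mathbf m,r}|\mathbf W|_1\le K\big(\eta^\alpha e^{2A_2|\mathbf m|^2}+e^{-a|\mathbf m|^2/r^2}\big).$$

Let $B_\delta=\{S\le\delta T\}$ with $\delta$ small, and take $(\mathbf z,s)\in B_\delta$ with $s\le1/4$. Consider the pairs $(\mathbf m,r)$ with

$$\sqrt s\le r\le2\sqrt s,\qquad|\mathbf m-\mathbf z|\le r.$$

Their measure under $r^{-k-1}d\mathbf m\,dr$ is a positive constant. Since $Q(\mathbf z)\ge s(1-\delta)/\delta$, each pair satisfies $|\mathbf m|\ge ar/\sqrt\delta$. By (A.6) and $Q(\mathbf z)\ge|\mathbf z|^2/k\ge(|\mathbf m|^2/2-1)/k$, each also satisfies

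$$f_{\mathbf 0,1}(\mathbf z,s)\le Kr^{n+k}e^{-|\mathbf m|^2/(4k)}f_{\mathbf m,r}(\mathbf z,s).$$

Averaging over these pairs and enlarging the range of integration gives

$$f_{\mathbf 0,1}(\mathbf z,s)\le K\int_0^1\!\int_{|\mathbf m|\ge ar/\sqrt\delta}f_{\mathbf m,r}(\mathbf z,s)\,e^{-|\mathbf m|^2/(4k)}r^{n-1}\,d\mathbf m\,dr.$$

Multiply by $|\mathbf W|_1$, integrate over $B_\delta\cap\{S\le1/4\}$ and use (A.12). The result is at most $K(\eta^\alpha+e^{-a/\delta})$. On the rest of $B_\delta$ we have $T>1/(4\delta)$, an event of probability at most $Ke^{-a/\delta}$. Hölder's inequality now gives, with new constants,

$$(\mathrm A.13)\qquad E\{V|\mathbf W|_11_{B_\delta}\}\le K(\eta^\alpha+e^{-a/\delta}).$$

After enlarging $K$, this holds for all $\delta\in(0,1]$.

*Step 3: center zero.* Let $0<\varepsilon\le1$. Jensen's inequality gives $e^{A_2|\boldsymbol\mu|^2}\le E_{\boldsymbol\mu,\sigma}e^{A_2|\mathbf Z|^2}$, and $A_2|\mathbf Z|^2\le T/16$. Integrating (A.9) against $\pi_\varepsilon$ therefore yields

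$$(\mathrm A.14)\qquad \sum_jE\Big[V_\varepsilon W_j\Big\{F_\nu\Big(\frac{Z_j}{\sqrt{S+\varepsilon T}}\Big)-p\Big\}\Big]\ge-\eta E(V_\varepsilon e^{T/16})\ge-K\eta\varepsilon^{-\nu/2}.$$

Put $M_j=F_\nu(Z_j/\sqrt S)-p$. Since $F_\nu(c)=p$, we have $W_jM_j=-|W_jM_j|$. The expression in braces in (A.14) differs from $M_j$ by at most 1. Off $B_\delta$ it differs by at most $\varepsilon/\delta$, because $|uF'_\nu(u)|\le1$.

We also have $2^{-\nu/2}V\le V_\varepsilon\le\varepsilon^{-\nu/2}V$ everywhere, and $V_\varepsilon\le\delta^{-\nu/2}V$ off $B_\delta$. So (A.13) and (A.14) give

$$\sum_jE(V|W_jM_j|)\le K\varepsilon\delta^{-\nu/2-1}+K\varepsilon^{-\nu/2}(\eta^\alpha+e^{-a/\delta}).$$

Take $\varepsilon=\delta^{\nu/2+2}$ and $\delta=\eta^{\alpha_1}$, where $\alpha_1=\alpha/(1+\nu+\nu^2/4)$. Then $\varepsilon^{-\nu/2}\eta^\alpha=\delta$, and the right side is at most $K\delta$.

The variable $Z_j/\sqrt S$ has a bounded density, $F_\nu$ is increasing with $F'_\nu(c)>0$, and $EV^{-1}<\infty$. Hence

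$$P(V|M_j|\le x)\le P(V\le\sqrt x)+P(|M_j|\le\sqrt x)\le K\sqrt x.$$

Thus $E|W_j|\le K\sqrt x+K\delta/x$. Taking $x=\sqrt\delta$ gives $E|\mathbf W|_1\le K\eta^{\alpha_1/4}$.

*Step 4: any center.* Let $A=A_2/2$ and assume (A.9) with $\eta<1$. Then (A.9) also holds with center $\mathbf 0$, exponent $A_2$, and $\eta e^{A_2|\boldsymbol\zeta|^2}$ in place of $\eta$. The Cauchy–Schwarz inequality and Step 3 give

$$E_{\boldsymbol\zeta,1}|\mathbf W|_1\le e^{Q(\boldsymbol\zeta)/2}(kE|\mathbf W|_1)^{1/2}\le K\eta^{\alpha_2}e^{K_2|\boldsymbol\zeta|^2}$$

for some constants $\alpha_2,K_2>0$. If $K_2|\boldsymbol\zeta|^2\le(\alpha_2/2)\log(1/\eta)$, this is at most $K\eta^{\alpha_2/2}$. Otherwise $e^{-a|\boldsymbol\zeta|^2}$ is at most a fixed positive power of $\eta$, and (A.10) gives the conclusion. □

PROOF OF THEOREM 5.2. Suppose $G\ge0$ everywhere. If $p>1/2$, apply Lemma A.3 with $\boldsymbol\zeta=\mathbf 0$ and let $\eta\downarrow0$. This gives $\mathbf W=\mathbf 0$ a.e.

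Now let $p\le1/2$. For $t>0$ take $\sigma^2=1/(1+t)$ and average $G$ over $\boldsymbol\mu\sim N_k(\mathbf 0,(1-\sigma^2)R)$. The marginal law of $\mathbf Z$ is $N_k(\mathbf 0,R)$, and the posterior probability of $\mu_j>0$ is $\Phi(\sqrt tZ_j)$. Hence

$$\sum_jE[W_je^{-tS/2}\{\Phi(\sqrt tZ_j)-p\}]\ge0.$$

By Lemma A.1, $EW_j=0$. So we may rewrite this as

$$(\mathrm A.15)\qquad \sum_jE\Big(W_j\big[e^{-tS/2}\{\Phi(\sqrt tZ_j)-\tfrac12\}-(\tfrac12-p)(1-e^{-tS/2})\big]\Big)\ge0.$$

Define

$$I_\nu(u)=\int_0^\infty e^{-t/2}\{\Phi(u\sqrt t)-\tfrac12\}t^{\nu/2-1}dt,\qquad J_\nu=\int_0^\infty(1-e^{-t/2})t^{\nu/2-1}dt,$$

the first for $-1<\nu\le0$ and the second for $-1<\nu<0$. The ratio $I_\nu(c)/J_\nu$ is continuous. It tends to $\infty$ as $\nu\downarrow-1$ and to $0$ as $\nu\uparrow0$. If $p<1/2$, choose $\nu$ so that this ratio equals $1/2-p$. If $p=1/2$, choose $\nu=0$; the second term in (A.15) is then absent.

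Integrate (A.15) against $t^{\nu/2-1}dt$. Fubini's theorem applies, since the two terms in square brackets have absolute means at most $(1+t)^{-n/2}\min(1,\sqrt t)$ and $(1/2-p)\min(1,nt)$. We obtain

$$\sum_jE[W_jS^{-\nu/2}\{I_\nu(Z_j/\sqrt S)-I_\nu(c)\}]\ge0.$$

Since $I_\nu$ is strictly increasing, each integrand is nonpositive, and it is negative a.e. where $W_j\ne0$. So $\mathbf W=\mathbf 0$ a.e., and the theorem follows.

Both cases used $G\ge0$ only for $\sigma\le1$. Suppose there are nuisance observations as in Remark 5.4. Average each $W_j$ over independent standard normal values of them. For $\sigma\le1$, the gain of the averaged perturbation is the original gain averaged over independent $\xi_l\sim N(0,1-\sigma^2)$, so it is nonnegative. The averaged perturbation therefore vanishes a.e. The sign constraints do not involve the nuisance observations, so $\mathbf W$ also vanishes a.e. □

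PROOF OF THEOREM 5.3. Suppose $G\ge0$ everywhere. Let $E$ now refer to $\boldsymbol\mu=\mathbf 0$, $\Sigma=I$, and put $T_i=S_i+Z_i^2$. Apply Lemma A.1 with $\Sigma$ diagonal, its $i$th entry equal to $(1+t)^{-1}$ and its other entries equal to 1. This gives $E(W_ie^{-tT_i/2})=0$ for all $t\ge0$. By uniqueness of Laplace transforms, $E(W_i\mid T_i)=0$.

Inequality (A.1), with $\Sigma=I$ and all $x_j=0$, gives $EW_iZ_i\ge0$. With $\kappa_i=c_i/\sqrt{1+c_i^2}$ we conclude that

$$E\{W_i(Z_i-\kappa_i\sqrt{T_i})\}\ge0.$$

Procedure 3.3 rejects $H_i$ exactly when $Z_i>\kappa_i\sqrt{T_i}$. The integrand is therefore nonpositive, and $W_i=0$ a.e. All distributions in the model have the same null sets, so the gain is identically zero. □
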